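# The slowest orbits of a Mann-type split fixed point iteration in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Ansari, Rehan and Wen for split hierarchical variational inequality problems assumes that the steps of their iteration decay at a prescribed rate. We study how much decay can be proved when the two monotone mappings vanish and the unknown lies in $\mathbb R^d$. Suppose that a solution exists, the Mann parameters stay away from $0$ and $1$, and the step size satisfies $\gamma\|A\|^2\le1$. We prove that the supremum of the exponents $\sigma$ for which every orbit satisfies $\liminf_n n^\sigma\|x_{n+1}-x_n\|=0$ is
$$\frac12+\frac{\log(ed/2)}{d}+O\Big(\frac{\log^2d}{d^2}\Big)\qquad(d\to\infty).$$
The slow orbits come from an explicit firmly nonexpansive mapping. Examples built from nonexpansive cutters show that no exponent above $1/2$ is valid in dimension two if the Mann step is omitted, or in dimension three if $1<\gamma\|A\|^2<2$.

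**MSC:** 47H09; 47J25; 49J40

**Keywords:** split hierarchical variational inequality problems; Mann iteration; cutter operators; asymptotic regularity; lower bounds

## 1 Introduction

The *split feasibility problem* of Censor and Elfving [1] asks for a point of a convex set whose linear image lies in a second convex set. Censor and Segal [2] replaced the two sets by fixed point sets. Ansari *et al.* [3] then placed a variational inequality on each of them and obtained the *split hierarchical variational inequality problem*.

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $f,T:H_1\to H_1$ and $h,S:H_2\to H_2$. In its Minty form, the problem is to find $x^*\in\operatorname{Fix}(T)$ with $Ax^*\in\operatorname{Fix}(S)$ such that
$$\langle f(x),x-x^*\rangle\ge0\quad(x\in\operatorname{Fix}(T)),\qquad \langle h(y),y-Ax^*\rangle\ge0\quad(y\in\operatorname{Fix}(S)).$$
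Ansari, Rehan and Wen [4] sought a solution that is also fixed by a nonexpansive mapping $K$. They took $f,h$ monotone and continuous, $T$ a nonexpansive cutter and $S$ a strongly nonexpansive cutter, and proposed the iteration
$$z_n=x_n-\gamma A^*\big(I-S(I-\beta_nh)\big)Ax_n,\qquad x_{n+1}=\lambda_nx_n+(1-\lambda_n)KT(I-\alpha_nf)z_n, \tag{1}$$
with $0<\gamma\|A\|^2<2$. Among the hypotheses of their convergence theorem are
$$\sum_n\alpha_n<\infty,\qquad \|x_{n+1}-x_n\|=o(\alpha_n). \tag{2}$$
The second hypothesis concerns the generated sequence. One would like to know how much of it follows from assumptions on the data.

This question already arises for $f=h=0$. If $\gamma\|A\|^2\le1$, then (1) is the Mann iteration of a nonexpansive mapping. Brézis and Lions [5] obtained the rate $O(n^{-1/2})$ for the steps of the proximal point method. Baillon and Bruck [6] and Cominetti *et al.* [7] proved this rate for Mann iterations in normed spaces, and Bravo and Cominetti [8] showed that the constant in [7] is sharp.

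In Hilbert spaces, Davis and Yin [9] proved the rate $o(n^{-1/2})$. For each $\sigma>1/2$ they also gave an orbit whose steps exceed $cn^{-\sigma}$ for all $n$, using infinitely many orthogonal planes. Gu and Yang [10] showed that the worst case of the proximal point method after a prescribed number of steps is attained in the plane, by a mapping that depends on that number. Thus such worst-case bounds do not distinguish between dimensions $d\ge2$. Further rates are known under error bounds; see, for example, Borwein *et al.* [11].

In this paper, we show that the dimension does limit how persistently slow a single orbit can be, without any error bound. For $m\ge1$, define $b_m$ and $a_m\in(1/2,1)$ by
$$b_m=\frac{(m+1)^{1+1/m}}{2m},\qquad a_m^{m+1}=b_m^m(1-a_m). \tag{3}$$
For (1) with $f=h=0$ and a nonempty solution set, we prove the following.

- If $\dim H_1\le2m+1$, $\gamma\|A\|^2\le1$ and the $\lambda_n$ stay away from $0$ and $1$, then $\liminf_n n^\sigma\|x_{n+1}-x_n\|=0$ for every $\sigma<a_m$ (Theorem 3.1).
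- If $\dim H_1\ge2m$, there is an instance whose fixed point residual is at least $cn^{-b_m}$ for all $n\ge1$ and all choices of $\lambda_n\in[0,1]$ (Theorem 3.2).

The two exponents differ by $O(m^{-2}\log m)$, which gives the expansion in the abstract. To our knowledge, neither bound was known. Example 3.1 shows that the gain over $1/2$ needs both the Mann step and the restriction on $\gamma$. We do not determine the exact exponent for a fixed $d\ge2$.

## 2 Preliminaries

We write $r_+=\max\{r,0\}$, use natural logarithms and identify $\mathbb R^2$ with $\mathbb C$. The expression $z/|z|$ is read as $0$ when $z=0$.

**Definition 2.1** A mapping $T$ of a real Hilbert space into itself is called:

- (a) *nonexpansive* if it is $1$-Lipschitz;
- (b) *averaged* if $(1+\kappa)T-\kappa I$ is nonexpansive for some $\kappa>0$, and *firmly nonexpansive* if this holds for $\kappa=1$;
- (c) *strongly nonexpansive* if it is nonexpansive and, for bounded sequences, $\|x_n-y_n\|-\|Tx_n-Ty_n\|\to0$ implies $(x_n-y_n)-(Tx_n-Ty_n)\to0$;
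- (d) a *cutter* if $\langle x-Tx,Tx-p\rangle\ge0$ for all $x$ and all $p\in\operatorname{Fix}(T)$.

Averaged mappings are strongly nonexpansive, and firmly nonexpansive mappings are cutters [12]. A mapping $T=I-G$ is nonexpansive if and only if
$$\langle Gx-Gy,x-y\rangle\ge\tfrac12\|Gx-Gy\|^2\quad\text{for all }x,y. \tag{4}$$
It is firmly nonexpansive if and only if (4) holds with $1$ in place of $\frac12$. We also use the fact that a Lipschitz mapping of $\mathbb R^d$ is nonexpansive if its derivative has norm at most $1$ almost everywhere.

**Remark 2.1** It is observed in [4] that a nonexpansive cutter may fail to be strongly nonexpansive. Example 2.2 there uses the $\ell^1$ norm, and its mapping is firmly nonexpansive for the Euclidean norm. The following Euclidean example will be used in Section 3.

**Example 2.1** Fix an integer $\nu\ge1$ and a number $\gamma\ge1$. For $r\in\mathbb R$ and $t\ge0$, put
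$$\psi(r)=\min\{r_+,\tfrac12\}^\nu,\qquad v(r)=\int_0^r\psi^2,\qquad \phi(r)=\frac14\int_0^r\psi,$$
$$\chi(r,t)=\min\{t,\ \phi(r),\ (2\phi(r)-t/2)_+\}.$$
Define a Lipschitz mapping of $\mathbb R\times\mathbb C$ by
$$V_\gamma(r,z)=\Big(r-v(r),\ -\frac{\chi(r,|z|)}{\gamma}\frac z{|z|}\Big).$$
Then $V_\gamma$ is a nonexpansive cutter with fixed point set $\{(r,0):r\le0\}$, and it is averaged if $\gamma>1$.

Indeed, $0\le v'\le1/4$ and $(\phi')^2=v'/16$. Let $Z$ be the derivative of $\chi(r,|z|)z/|z|$ in a direction $e=(\xi,\zeta)$. Where $|z|<\phi(r)$, we have $Z=\zeta$. Almost everywhere else, $|\partial_r\chi|\le2\phi'$, $|\partial_t\chi|\le1/2$ and $\chi/t\le1$. Separating radial and tangential components gives $|Z|^2\le v'\xi^2/2+|\zeta|^2$ in both cases. Hence the derivative $J$ of $V_\gamma$ satisfies
$$\|Je\|^2\le\|e\|^2-\tfrac12v'\xi^2-(1-\gamma^{-2})|\zeta|^2,\qquad \|e-Je\|^2\le2v'\xi^2+4|\zeta|^2.$$
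With $\kappa=(1-\gamma^{-2})/4$, we get $\|Je\|^2+\kappa\|e-Je\|^2\le\|e\|^2$, that is, $\|(1+\kappa)J-\kappa I\|\le1$. So $V_\gamma$ is nonexpansive, and averaged for $\gamma>1$.

The fixed points are read off from the formula. Let $p$ be one of them and let $x=(r,z)$. If $r\le0$, then $\langle x-V_\gamma x,V_\gamma x-p\rangle=0$. If $r>0$, then $\phi^2\le rv/16$ by the Cauchy–Schwarz inequality. Since $\chi=0$ for $|z|\ge4\phi$,
$$\langle x-V_\gamma x,V_\gamma x-p\rangle\ge v(r-v)-(|z|+\chi)\chi\ge\tfrac34rv-5\phi^2\ge0.$$
Thus $V_\gamma$ is a cutter.

Finally, $V_1$ leaves the plane $\mathbb R\times\mathbb R$ invariant. It is not strongly nonexpansive there, because $V_1x-V_1y=-(x-y)\ne0$ for $x=(1,\phi(1))$ and $y=(1,0)$.

For the rest of this section, $U:\mathbb R^d\to\mathbb R^d$ is nonexpansive, $U0=0$, $\|x_0\|=1$, and
$$x_{n+1}=x_n-\theta_ng_n,\qquad g_n=x_n-Ux_n,\qquad 0<\delta\le\theta_n\le1-\delta.$$
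Put $t_n=\sum_{i<n}\theta_i$. For $t_n\le t<t_{n+1}$, let
$$x(t)=x_n-(t-t_n)g_n,\qquad g(t)=g_n,\qquad s(t)=\|g_n\|.$$
Then $x'=-g$ almost everywhere. We also put
$$\Omega(t,t')=\langle g(t),x(t')\rangle+\langle x(t),g(t')\rangle.$$
In the next three lemmas, the positive constants $c,C$ and the meaning of "large" depend only on $\delta$ and on the numerical parameters in the statement. They do not depend on $U$ or on the orbit.

**Lemma 2.1** *We have $\|x(t)\|\le1$ and $s(t)\le2$, and $s$ is nonincreasing. Moreover, for all $t,t',\ell\ge0$:*

- (a) $\displaystyle\int_t^\infty\|g(u+\ell)-g(u)\|^2\,du\le C(1+\ell)^2s(t)^2$;
- (b) $\displaystyle\int_0^\infty|\Omega(t+u,t'+u)|\,du\le C$.

*Proof* Applying (4) to the pairs $(x_n,0)$ and $(x_n,x_{n+1})$ gives the standard inequalities
$$\|x_{n+1}\|^2\le\|x_n\|^2-\delta\theta_n\|g_n\|^2,\qquad \|g_{n+1}\|^2\le\|g_n\|^2-\delta\|g_{n+1}-g_n\|^2.$$
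They prove the first assertions and show that $\int_0^\infty s^2\le1/\delta$. They also show that the squared norms of the jumps of $g$ after time $t$ sum to at most $s(t)^2/\delta$.

The difference $g(u+\ell)-g(u)$ is a sum of at most $1+\ell/\delta$ jumps. Each jump occurs for a set of $u$ of measure at most $\ell$. So (a) follows from the Cauchy–Schwarz inequality.

For (b), put
$$D(t,t')=\langle g(t)-g(t'),x(t)-x(t')\rangle,\qquad D_0(t)=\langle g(t),x(t)\rangle.$$
Since $\|x(t)-x_n\|\le s(t)$ on $[t_n,t_{n+1})$, inequality (4) gives $D(t,t')\ge-(s(t)+s(t'))^2$ and $D_0(t)\ge-s(t)^2$. The function $u\mapsto D(t+u,t'+u)$ is the derivative of $-\frac12\|x(t+u)-x(t'+u)\|^2$. Its integral over any bounded interval is therefore at most $2$, and its negative part has integral at most $4/\delta$. Hence its $L^1$ norm is at most $C$. The same argument applies to $D_0$. Since $\Omega(t,t')=D_0(t)+D_0(t')-D(t,t')$, (b) follows. □

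Part (b) is a quantitative version of the classical fact that nonexpansive dynamics are asymptotically isometric; see [13]. We use it on time intervals where the orbit turns appreciably.

**Definition 2.2** A pair $(N,\ell)$ is a *window* if $N\ge3$, $s(N)>0$, $\sqrt N/\log N\le\ell\le N$, and the set
$$E(N,\ell)=\Big\{t\in[N,2N]:\ \|x(t)-2x(t+\ell)+x(t+2\ell)\|\ge\frac{\ell\,s(N)}{\log N}\Big\}$$
has measure at least $N/\log^2N$.

**Lemma 2.2** *Let $0<\sigma<1$ and $0<\eta\le1$. If $\tau$ is large and $s(t)\ge\delta t^{-\sigma}$ on $[\tau,\tau^{1+\eta}]$, then there is a window $(N,\ell)$ with $\tau\le N\le\tau^{1+\eta}$.*

*Proof* The product of the ratios $s(2^{j+1}\tau)/s(2^j\tau)$ over $0\le j<\lfloor\eta\log_2\tau\rfloor$ is at least $\delta\tau^{-2}/2$. So one of the corresponding numbers $N=2^j\tau$ satisfies $s(2N)\ge c\,s(N)$. Write $s=s(N)$ and $w_\ell(t)=(x(t)-x(t+\ell))/\ell$, and put
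$$W(\ell)=\frac1N\int_N^{2N}\|w_\ell(t)\|^2dt,\qquad \Delta(\ell)=\frac1N\int_N^{2N}\|w_\ell(t)-w_\ell(t+\ell)\|^2dt.$$
The vector $w_\ell(t)$ is the mean of $g$ over $[t,t+\ell]$, so its norm is at most $s$ for $t\ge N$. Since $w_{2\ell}(t)=\frac12(w_\ell(t)+w_\ell(t+\ell))$, the parallelogram law gives
$$\Delta(\ell)\ge4\big(W(\ell)-W(2\ell)\big)-2s^2\ell/N\qquad(0<\ell\le N). \tag{5}$$

By Lemma 2.1(a), the $L^2[N,2N]$ distance between $w_1$ and $g$ is at most $Cs$. Hence
$$\sqrt{W(1)}\ge s(2N)-Cs/\sqrt N\ge cs.$$
Let $L$ be the largest power of $2$ not exceeding $N^{(1+\sigma)/2}$. Since $s\ge\delta N^{-\sigma}$, we have $W(L)\le4/L^2\le Cs^2N^{\sigma-1}$. Also $L/N\le N^{(\sigma-1)/2}$. Summing (5) over $\ell=1,2,4,\dots,L/2$, we therefore find an $\ell\in[1,N]$ with
$$\Delta(\ell)\ge cs^2/\log N.$$

The integrand in $\Delta(\ell)$ is at most $4s^2$. If $E(N,\ell)$ had measure less than $N/\log^2N$, we would get $\Delta(\ell)\le5s^2/\log^2N$, which is impossible for large $N$. Finally, Jensen's inequality and Lemma 2.1(a) give $\Delta(\ell)\le C\ell^2s^2/N$. So $\ell\ge\sqrt N/\log N$ for large $N$. □

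The next lemma shows that windows with very different turning times occupy two dimensions each.

**Lemma 2.3** *Let $p\ge1$ be an integer, and let $Q\ge1$ and $\varepsilon>0$. Let $(N_k,\ell_k)$, $1\le k\le p$, be windows with $N_1\le\dots\le N_p\le N_1^Q$, and put $s_k=s(N_k)$. Suppose that*
$$\ell_k/\ell_j\le N_1^{-\varepsilon}\quad(k<j),\qquad N_ks_ks_j\ell_j\ge N_1^{\varepsilon}\quad(k\le j). \tag{6}$$
*If $N_1$ is large, then $2p\le d$.*

*Proof* Put $\Lambda=\log N_p\le Q\log N_1$. For $\tau_k\in[N_k,2N_k]$, define
$$X_{k,1}=\frac1{\ell_k}\int_0^{\ell_k}\big(x(\tau_k+u)-x(\tau_k+\ell_k+u)\big)\,du,$$
$$X_{k,2}=x(\tau_k)-2x(\tau_k+\ell_k)+x(\tau_k+2\ell_k).$$
Define $G_{k,1}$ and $G_{k,2}$ by the same formulas with $g$ in place of $x$. Then
$$\|X_{k,a}\|\le2\ell_ks_k,\qquad \|G_{k,a}\|\le4s_k,\qquad G_{k,1}=X_{k,2}/\ell_k. \tag{7}$$
For $k\le j$ and $a,b\in\{1,2\}$, put
$$R_{ka,jb}=\langle G_{k,a},X_{j,b}\rangle+\langle X_{k,a},G_{j,b}\rangle.$$
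This is the integral of $\Omega(\tau_k+u,\tau_j+u')$ against a signed measure in $(u,u')\in[0,\infty)^2$. That measure has total variation at most $16$ and does not depend on $\tau_k,\tau_j$.

If $k=j$, Lemma 2.1(b) shows that the integral of $|R_{ka,kb}|$ over $\tau_k\in[N_k,2N_k]$ is at most $C$. If $k<j$, we integrate over $[N_k,2N_k]\times[N_j,2N_j]$ along lines of slope one. The difference $\tau_j-\tau_k$ ranges over an interval of length at most $2N_j$, so the integral of $|R_{ka,jb}|$ is at most $CN_j$.

Now choose the $\tau_k$ independently and uniformly in the sets $E(N_k,\ell_k)$. In both cases the expectation of $N_k|R_{ka,jb}|$ is at most $C\Lambda^4$. Summing over the finitely many indices, we see that the $\tau_k$ can be fixed in these sets so that
$$|R_{ka,jb}|\le C\Lambda^4/N_k\quad\text{for all }k\le j\text{ and all }a,b. \tag{8}$$

Consider the $2p\times2p$ matrix
$$M_{ka,jb}=\Big\langle\frac{G_{k,a}}{s_k},\frac{X_{j,b}}{\ell_js_j}\Big\rangle.$$
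It has rank at most $d$, and its entries have modulus at most $8$. For $k<j$, (6)–(8) give
$$|M_{ka,jb}|\le\frac{|R_{ka,jb}|}{s_ks_j\ell_j}+\frac{8\ell_k}{\ell_j}\le C\Lambda^4N_1^{-\varepsilon}.$$
In a diagonal block, they give
$$|M_{ka,kb}+M_{kb,ka}|=\frac{|R_{ka,kb}|}{\ell_ks_k^2}\le C\Lambda^4N_1^{-\varepsilon},\qquad M_{k1,k2}=\frac{\|X_{k,2}\|^2}{\ell_k^2s_k^2}\ge\Lambda^{-2}.$$

Replace the blocks above the diagonal by zero, and each diagonal block by the skew-symmetric matrix with the same upper right entry. The new matrix is block triangular, and its determinant is at least $\Lambda^{-4p}$. Since all entries are bounded, the replacement changes the determinant by at most $C\Lambda^4N_1^{-\varepsilon}$. As $\Lambda\le Q\log N_1$, we conclude that $\det M\ne0$ for large $N_1$. Thus $2p\le d$. □

## 3 Algorithms and convergence results

Let $K,T:H_1\to H_1$ and $S:H_2\to H_2$ be nonexpansive. For $f=h=0$, the set of common solutions is
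$$\Gamma_0=\operatorname{Fix}(K)\cap\operatorname{Fix}(T)\cap A^{-1}(\operatorname{Fix}(S)),$$
and (1) takes the following form.

**Algorithm 3.1** INITIALIZATION: Fix $x_0\in H_1$, $\{\lambda_n\}\subset[0,1]$ and $\gamma>0$ with $\gamma\|A\|^2<2$.

ITERATIVE STEP: With $U=KT\big(I-\gamma A^*(I-S)A\big)$, set
$$x_{n+1}=\lambda_nx_n+(1-\lambda_n)Ux_n.$$

Note that $\|x_{n+1}-x_n\|=(1-\lambda_n)\|x_n-Ux_n\|$. When $T$ and $S$ are identities, this is the Mann iteration of an arbitrary nonexpansive mapping $K$.

**Theorem 3.1** *Let $m\ge1$, $0<\sigma<a_m$ and $0<\delta\le1/2$. There are numbers $B=B(m,\sigma)$ and $n_*=n_*(m,\sigma,\delta)$ with the following property. Let $\{x_n\}$ be generated by Algorithm 3.1, and suppose that:*

- (i) *$\dim H_1\le2m+1$ and $\Gamma_0\ne\emptyset$;*
- (ii) *$\delta\le\lambda_n\le1-\delta$ for all $n$;*
- (iii) *$\gamma\|A\|^2\le1$, or $S$ is firmly nonexpansive.*

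*Then every interval $[n_0,n_0^B]$ with $n_0\ge n_*$ contains an integer $n$ such that*
$$\|x_n-Ux_n\|\le\operatorname{dist}(x_0,\Gamma_0)\,n^{-\sigma}.$$

*Proof* By (iii), the mapping $\gamma A^*(I-S)A$ satisfies (4). So $U$ is nonexpansive, and it fixes every point of $\Gamma_0$. We may assume $x_0\notin\Gamma_0$. Translate the point of $\Gamma_0$ nearest to $x_0$ to the origin and rescale so that $\|x_0\|=1$. We are then in the setting of Lemmas 2.1–2.3 with $\theta_n=1-\lambda_n$.

We first fix the parameters. By (3) and $\sigma<a_m$,
$$\max_{q\ge0}q^m(\sigma-q/2)=\sigma^{m+1}/b_m^m<1-\sigma.$$
By continuity, there are $\mu>m$, $\eta\in(0,1]$ and $\varepsilon\in(0,1-\sigma)$ such that
$$q^\mu(\sigma+3\eta-q/2)\le1-\sigma-\varepsilon\qquad(1\le q\le8). \tag{9}$$
Choose an integer $P$ with
$$(\mu-m)P\log(1+\eta)>m\mu\log8, \tag{10}$$
and put $B=3\cdot8^P+1$.

Suppose that $n_0$ is large and that $\|x_n-Ux_n\|>n^{-\sigma}$ throughout $[n_0,n_0^B]$. Since $\delta n\le t<n+1$ for $t\in[t_n,t_{n+1})$, we have
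$$s(t)\ge\delta t^{-\sigma}\qquad(n_0+1\le t\le\delta n_0^B). \tag{11}$$

We construct windows $(N_k,\ell_k)$, $1\le k\le P+1$, by Lemma 2.2. For the first one take $\tau=n_0+1$. Given $(N_k,\ell_k)$, take $\tau=\ell_k^2N_k^{2\eta}$ for the next one. Write $u_k=\log N_k$ and $q_k=u_{k+1}/u_k$. The definition of a window gives
$$u_k/2-\log u_k\le\log\ell_k\le u_k.$$
For large $n_0$, it follows that
$$(1+\eta)u_k\le2\log\ell_k+2\eta u_k=\log\tau\le u_{k+1}\le(1+\eta)\log\tau\le2\log\ell_k+6\eta u_k\le8u_k.$$
Since $u_1\le3\log n_0$, every application of Lemma 2.2 takes place within the range of (11). The same inequalities give, for $k\le P$,
$$1+\eta\le q_k\le8,\qquad \log\ell_k\ge(q_k/2-3\eta)u_k,\qquad \log\ell_{k+1}\ge\log\ell_k+\eta u_k/2. \tag{12}$$

We now select $m+1$ of these windows. Consider the intervals
$$I_k=(\log u_k-\mu\log q_k,\ \log u_k],\qquad1\le k\le P,$$
and put $\Sigma=\sum_{k\le P}\log q_k\ge P\log(1+\eta)$. Their total length is $\mu\Sigma$, and they all lie in an interval of length $\Sigma+\mu\log8$. By (10), $\mu\Sigma>m(\Sigma+\mu\log8)$. So some point belongs to $m+1$ of the intervals.

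Let $k\le j$ be any two of the corresponding indices. The common point is at most $\log u_k$, and $\log u_k\le\log u_j$. Hence $\log u_k\in I_j$, and so $u_j\le q_j^\mu u_k\le8^\mu u_k$. From (11), (12) and (9), we obtain
$$\begin{aligned}\log\big(N_k\,s(N_k)\,s(N_j)\,\ell_j\big)&\ge2\log\delta+(1-\sigma)u_k-(\sigma+3\eta-q_j/2)u_j\\&\ge2\log\delta+(1-\sigma)u_k-(1-\sigma-\varepsilon)q_j^{-\mu}u_j\\&\ge2\log\delta+\varepsilon u_k\ \ge\ \varepsilon u_k/2.\end{aligned}$$
If $k<j$, then (12) also gives $\ell_k/\ell_j\le N_k^{-\eta/2}$.

Thus the selected windows satisfy the hypotheses of Lemma 2.3, with $p=m+1$, $Q=8^\mu$ and $\min\{\varepsilon,\eta\}/2$ in place of $\varepsilon$. It follows that $\dim H_1\ge2m+2$, which contradicts (i). □

We next show that the exponent is nearly optimal. As in [9], we use slow rotations in orthogonal planes, but here each plane is reused infinitely often at smaller radii. The geometric round-robin schedule, together with the constant $2b_m$, also occurs in the scheduling of contract algorithms on $m$ processors [14].

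**Theorem 3.2** *Let $m\ge1$ and $\dim H_1\ge2m$. There are a firmly nonexpansive mapping $T:H_1\to H_1$ with $\operatorname{Fix}(T)=\{0\}$, a point $x_0$ and a constant $c>0$ with the following property. For every $\{\lambda_n\}\subset[0,1]$, Algorithm 3.1 with $K=I$ and $S=I$ satisfies*
$$\|x_n-Tx_n\|\ge c\,n^{-b_m}\quad\text{for all }n\ge1.$$

*Proof* Put $q=(m+1)^{1/m}$. Choose $0<\omega_1\le1/480$ with $\omega_1^{q-1}\le1/2$, and define
$$\omega_{k+1}=\omega_k^q,\qquad y_k=\omega_k^{1/m},\qquad \rho_k=\omega_ky_k.$$
Then $\omega_{k+1}\le\omega_k/2$, $\sum_k\omega_k\le1/240$ and $\rho_k=y_{k+m}$. For $r\ge0$ and $z\in\mathbb C$, let
$$u_k(r)=4\omega_k\min\{(r-\rho_k)_+,2\rho_k\}+24\omega_k^2(r-\rho_k)_+,$$
$$w_k(r)=\omega_k\min\{r,3(r-2\rho_k)_+\},\qquad G_k(z)=\big(u_k(|z|)+iw_k(|z|)\big)\frac z{|z|}.$$
Fix a residue class modulo $m$, and let $G=\sum G_k$ and $u=\sum u_k$. Here and below, sums run over that class. Since $u(r)>0$ for $r>0$, the only zero of $G$ is $0$.

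We claim that $I-G$ is firmly nonexpansive. In the radial and tangential frame at a point with $|z|=r$, the derivative of $G_k$ is
$$J_k=\begin{pmatrix}u_k'&-w_k/r\\ w_k'&u_k/r\end{pmatrix}.$$
Its diagonal entries lie in $[0,5\omega_k]$, while $0\le w_k'\le3\omega_k$ and $0\le w_k/r\le\omega_k$. So $\|J_k\|^2\le60\omega_k^2$. Hence $G$ is Lipschitz, with derivative $J=\sum J_k$ almost everywhere.

For $\xi\in\mathbb R^2$, put $Q_k=\langle J_k\xi,\xi\rangle$ and $Q=\sum Q_k$. There are three cases.

- If $r<2\rho_k$, then $J_k$ is diagonal. Put $E_k=J_k$.
- If $2\rho_k<r<3\rho_k$, then $Q_k\ge\omega_k(4\xi_1^2+2\xi_2^2-3|\xi_1\xi_2|)\ge\omega_k|\xi|^2$. Again put $E_k=J_k$.
- If $r>3\rho_k$, then $J_k\xi=E_k\xi+i\omega_k\xi$, where $E_k$ is diagonal with entries in $[16\omega_k^2,5\omega_k]$. In particular, $Q_k\ge16\omega_k^2|\xi|^2$.

In every case, $|E_k\xi|^2\le60\omega_kQ_k$. The Cauchy–Schwarz inequality then gives $|\sum E_k\xi|\le\sqrt Q/2$. Let $k$ be the least index in the class with $r>3\rho_k$. The sum of the remaining terms $i\omega_j\xi$ has norm at most $2\omega_k|\xi|\le\sqrt Q/2$. Thus $|J\xi|^2\le\langle J\xi,\xi\rangle$, that is, $\|I-2J\|\le1$. This proves the claim.

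Write $H_1=\mathbb C^m\oplus H'$, with one copy of $\mathbb C$ for each residue class. Let $T$ act as the corresponding $I-G$ on each copy and as $0$ on $H'$. Then $T$ is firmly nonexpansive and $\operatorname{Fix}(T)=\{0\}$. Take $x_0=(1,\dots,1)\oplus0$.

Fix $k$, and let $z_n$ be the coordinate of $x_n$ in the plane of the class of $k$. If $j<k$ belongs to this class, then $\rho_j\ge y_k$, so $u_j(y_k)=0$. If $j\ge k$, then $u_j(y_k)\le32\omega_j^2y_k$. Therefore
$$u(y_k)\le50\omega_k^2y_k.$$
Taking the radial component of the iteration gives $|z_{n+1}|\ge|z_n|-u(|z_n|)$. Both $u(r)$ and $r-u(r)$ are nondecreasing, so
$$\min\{|z_{n+1}|,y_k\}\ge\min\{|z_n|,y_k\}-u(y_k).$$
If $100n\le\omega_k^{-2}$, it follows that $|z_n|\ge y_k/2\ge3\rho_k$. Since all $w_j$ are nonnegative, we obtain
$$\|x_n-Tx_n\|\ge|G(z_n)|\ge w_k(|z_n|)\ge\tfrac12\omega_k^{(m+1)/m}\qquad(100n\le\omega_k^{-2}). \tag{13}$$

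Given $n\ge1$, take the least $k$ with $100n\le\omega_k^{-2}$. If $k=1$, then (13) gives a fixed positive lower bound. Otherwise $\omega_k=\omega_{k-1}^q>(100n)^{-q/2}$, and (13) gives $\|x_n-Tx_n\|\ge\frac12(100n)^{-b_m}$. □

**Corollary 3.1** *Let $d\ge2$ and $m=\lfloor d/2\rfloor$. Consider all orbits of Algorithm 3.1 with $H_1=\mathbb R^d$, $\Gamma_0\ne\emptyset$, $\gamma\|A\|^2\le1$ and $0<\inf\lambda_n\le\sup\lambda_n<1$. Let $\sigma_d$ be the supremum of the $\sigma$ for which each of them satisfies $\liminf_n n^\sigma\|x_{n+1}-x_n\|=0$. Then*
$$\frac12<a_m\le\sigma_d\le b_m,\qquad \sigma_d=\frac12+\frac{\log(ed/2)}d+O\Big(\frac{\log^2d}{d^2}\Big).$$

*Proof* The bounds on $\sigma_d$ follow from Theorems 3.1 and 3.2. Next,
$$b_m=\frac12\Big(1+\frac1m\Big)e^{\log(m+1)/m}=\frac12+\frac{1+\log m}{2m}+O\Big(\frac{\log^2m}{m^2}\Big).$$
By (3), $a_m=b_m\big((1-a_m)/a_m\big)^{1/m}$. Since $1/2<a_m\le b_m$, we have $\log((1-a_m)/a_m)=O(m^{-1}\log m)$. Hence $b_m-a_m=O(m^{-2}\log m)$. It remains to use $2m=d+O(1)$. □

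**Table 1** Bounds for $\sigma_d$, rounded outward

| $d$ | lower bound $a_m$ | upper bound $b_m$ |
|---|---|---|
| 8 | 0.7293 | 0.9346 |
| 20 | 0.6554 | 0.6991 |
| 100 | 0.5495 | 0.5518 |
| 1000 | 0.5072 | 0.5073 |

**Remark 3.1** The lower limit cannot be replaced by a limit. Restrict the mapping of Theorem 3.2 to one of its planes. By (13), the residual is then at least $cn^{-1/2-1/(2m)}$ for infinitely many $n$, and $m$ is arbitrary.

The bounds $a_m$ and $b_m$ also hold for the proximal point method with constant step size. Indeed, the Picard iteration of a firmly nonexpansive $T$ is the Mann iteration of $2T-I$ with $\lambda_n=1/2$, and Theorem 3.2 allows $\lambda_n=0$.

**Remark 3.2** In the setting of Corollary 3.1, take $\alpha_n=n^{-\sigma}$. The second condition in (2) holds along a subsequence whenever $\sigma<a_m$. It can fail along every subsequence when $\sigma\ge b_m$. In particular, since $b_4<1$, there is an instance in $\mathbb R^8$ for which no sequence $\{\alpha_n\}$ satisfies (2) as long as $\sup\lambda_n<1$.

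Letting $\lambda_n\to1$ can enforce (2), but convergence to a solution may then be lost. For $T=0$, $K=S=I$, $1-\lambda_n=(n+2)^{-3}$ and $\alpha_n=(n+2)^{-2}$, condition (2) holds. The limit is a positive multiple of $x_0$, although $\Gamma_0=\{0\}$. So [4, Theorem 3.1] needs a condition on $\lambda_n$ beyond $\lambda_n\in(0,1)$.

Since $a_2=3/4$, Theorem 3.1 gives every exponent below $3/4$ in dimensions up to five. The following example shows that this fails without the Mann step, and also in the upper half of the step-size range allowed in [4].

**Example 3.1** Let $\sigma>1/2$. In each of the following cases there is an instance of Algorithm 3.1 with $\Gamma_0\ne\emptyset$ and $\|x_{n+1}-x_n\|\ge cn^{-\sigma}$ for all $n\ge1$:

- (a) $H_1=\mathbb R^2$, $\lambda_n=0$, $K=S=I$, and $T$ is a nonexpansive cutter;
- (b) $H_1=H_2=\mathbb R^3$, the parameters $\lambda_n=\lambda\in(0,1)$ and $\gamma\in(1,2)$ are prescribed, $A=T=I$, $K$ is linear and nonexpansive, and $S$ is an averaged, hence strongly nonexpansive, cutter.

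Indeed, use Example 2.1 with $1/2+1/(2\nu)\le\sigma$, and put $\theta=1-\lambda$. In case (b), let $\zeta=(e^{i\epsilon}-\lambda)/\theta$, where $\epsilon>0$ is so small that $\zeta$ is not real and $|\zeta|\le\gamma$. Take $S=V_\gamma$ and $K(r,z)=(r,-\zeta z/\gamma)$. In case (a), take $T=V_1$ on $\mathbb R\times\mathbb R$, and read the formulas below with $\lambda=0$, $\gamma=1$ and $\zeta=-1$.

In both cases $0\in\Gamma_0$, $|\lambda+\theta\zeta|=1$, and the segment $[0,\zeta]$ does not contain $1$. If $r>0$ and $\phi(r)\le|z|\le2\phi(r)$, then
$$U(r,z)=\big(r-\gamma v(r),\ \rho\zeta z\big),\qquad \rho=1-\frac{|z|-\phi(r)}{\gamma|z|}\in[0,1].$$
The next iterate is therefore $r'=r-\theta\gamma v(r)\in(0,r)$ and $z'=(\lambda+\theta\rho\zeta)z$. The triangle inequality gives
$$1-\gamma(1-\rho)\le|\lambda+\theta\rho\zeta|\le\rho+(1-\rho)\lambda=1-\theta(1-\rho),$$
and hence
$$\phi(r)\le|z'|\le(2-\theta/\gamma)\phi(r).$$
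Since $\phi(r')/\phi(r)\to1$ as $r\downarrow0$, we get $\phi(r')\le|z'|\le2\phi(r')$ for all small $r$.

Start at $(r_0,\phi(r_0))$ with $r_0\in(0,1/2)$ small. Then $\phi(r_n)\le|z_n|\le2\phi(r_n)$ for every $n$. Moreover, $r_{n+1}\ge r_n(1-r_n^{2\nu})$, so $r_{n+1}^{-2\nu}\le r_n^{-2\nu}+C$ and $r_n\ge cn^{-1/(2\nu)}$. Since $\phi(r_n)=r_n^{\nu+1}/(4\nu+4)$, we conclude that
$$\|x_{n+1}-x_n\|\ge\theta\operatorname{dist}(1,[0,\zeta])\,\phi(r_n)\ge c\,n^{-1/2-1/(2\nu)}\ge c\,n^{-\sigma}.$$
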